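\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Universally Optimal Mechanisms for Every Query,\\ and Their Price in Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private mechanism is \emph{universally optimal} if every information consumer, by post-processing its output, does as well as with a mechanism built for her alone. Ghosh, Roughgarden, and Sundararajan [STOC 2009] found such a mechanism for a single count. Brenner and Nissim [FOCS 2010] proved that there is none for sums, for histograms, or for essentially any other query. They asked for an approximate notion that can be achieved for these queries and that composes.

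We keep the demand that each consumer attain her $\eps$-private optimum, and ask by what factor the privacy parameter of the common mechanism must exceed $\eps$. For the binary loss we determine this \emph{price}, in the worst case over $\eps$, for \emph{every} query up to a factor of two. It lies between $\lambda$ and $2\lambda$, where $\lambda$ is the least distortion of the query's privacy constraint graph under a random non-expanding map to the line. Consumers with any loss that is monotone in the graph distance can be served at price $4\lambda$, with their errors stretched by a factor $O(\lambda)$. Hence price and stretch $O(\log N)$ suffice for every query with $N$ possible results, and we show that this is tight.

The price is $\Theta(\sqrt k)$ for a histogram with $k$ bins and $\Theta(k)$ for $k$ counts, given at least $k$ records. For sums of values in $\{0,\dots,m\}$ and $\eps\le1$, matching the optimum of every consumer with a monotone numerical loss, with no stretch, has price $\Theta(\log m)$.
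\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A statistic that is published under \emph{differential privacy}~\cite{DMNS06} has to be noisy, and the best noise depends on who will read it. Each \emph{information consumer} has her own side information and her own loss function, and these determine an $\eps$-differentially private mechanism that is optimal for her. The curator cannot run all of these mechanisms. Their privacy costs add up, and most consumers are unknown at the time of publication.

For a single count query the curator does not have to choose. Ghosh, Roughgarden, and Sundararajan~\cite{GRS09} proved that every Bayesian consumer can remap one output of the geometric mechanism so as to obtain her own optimum. Gupte and Sundararajan~\cite{GS10} proved the same for risk-averse consumers. A mechanism with this property is called \emph{universally optimal}.

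Brenner and Nissim~\cite{BN10} showed how isolated this example is. They associated with a query $f$ its \emph{privacy constraint graph} $G_f$, which joins two results if they arise from neighboring databases. A cycle in $G_f$ rules out universal optimality, and for small $\eps$ so does a vertex of degree three. This holds already for consumers with the \emph{binary loss}, who care only about guessing the exact result. As the way forward they proposed finding an approximate notion of universal optimality, which should cover sums, histograms and further queries, and should survive composition.

Their proofs track privacy constraints that hold with equality, and so give no information once the common mechanism has a little slack. Is the obstruction removed by doubling $\eps$, or is serving all consumers far more expensive than serving one? And which feature of a query decides this?

\subsection{Our Results and Open Directions}

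Call a mechanism \emph{$\eps$-universal} if every consumer with the binary loss can remap it to do at least as well as her optimal $\eps$-differentially private mechanism. No utility is given up, and no consumer is excluded. The \emph{price} $\kappa(f)$ is the least factor $\kappa$ such that, for every $\eps$, some $\kappa\eps$-differentially private mechanism is $\eps$-universal. As in~\cite{GRS09,BN10}, mechanisms see the database only through the query result.

Let $d$ be the distance in $G_f$. Let $\lambda(G_f)$ be the least $\lambda$ for which there is a random real function $\phi$ on the vertices that always changes by at most $1$ along an edge, and satisfies $\E|\phi(x)-\phi(y)|\ge d(x,y)/\lambda$ for all $x,y$. This is the \emph{dominated $\ell_1$ distortion} of Matou\v{s}ek and Rabinovich~\cite{MR01}.

\medskip\noindent{\bf Theorem~\ref{thm:main} {\rm (Informal)}.} {\em For every query, $\lambda(G_f)\le\kappa(f)\le2\lambda(G_f)$. At price $4\lambda(G_f)$ one mechanism serves all consumers whose loss is monotone in $d$, with their errors stretched by a factor of at most $4\lambda(G_f)+4$.}

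\medskip
Stretching does not affect the binary loss. So a family of queries has approximately universally optimal mechanisms, with constant price and constant stretch, if and only if its constraint graphs have bounded dominated $\ell_1$ distortion. Cycles are not what makes a query expensive: complete graphs have price at most $4$, whereas binary trees have unbounded price. Bourgain's embedding theorem turns the characterization into a positive result for all queries.

\medskip\noindent{\bf Theorem~\ref{thm:worst} {\rm (Informal)}.} {\em Price $O(\log N)$ and stretch $O(\log N)$ suffice for every query with $N$ possible results. There are queries for which stretch $s$ requires price $\Omega(N^{c/s}\log N)$, where $c>0$ is a constant.}

\medskip
For the three queries singled out in~\cite{BN10}, on databases of $n$ records, we obtain the following prices.
\begin{center}
\begin{tabular}{l|l|l}
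Query & Binary loss & All monotone losses\\ \hline
Sum over $\{0,\dots,m\}$ & at most $6$ & $\Theta(\log m)$, no stretch ($\eps\le1$)\\
Histogram with $k$ bins & $\Theta(\sqrt{\min(k,n)})$ & $\Theta(\sqrt{\min(k,n)})$, stretch $8$\\
Bundle of $k$ counts & $\Theta(\min(k,n))$ & $\Theta(k)$ for $n\ge k$, stretch $8$
\end{tabular}
\end{center}
For sums the last column refers to the loss functions of~\cite{GRS09}, which are monotone in the numerical error. We also prove that universal mechanisms compose (Theorem~\ref{thm:composition}).

The characterization has two ingredients. The first is that consumers who hesitate between just \emph{two} results are the hardest to serve: a mechanism that matches their $2\eps$-private optima is $\eps$-universal. The second is a generalization of the Laplace mechanism whose noise is shaped like a simplex. It releases many functions of the result at the privacy cost of one, and it distinguishes two results with an error that is exponentially small in the \emph{average} difference of these functions.

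Some questions remain open. We do not know where in $[\lambda,2\lambda]$ the price lies. For a \emph{fixed} $\eps$ we have the reduction to pairs and two-sided geometric bounds. The latter match up to a constant when $1/\eps$ is at least the diameter of $G_f$, but we do not show that they match in general. Finally, we have not determined the price for non-oblivious mechanisms.

\subsection{Related Work}

Later work has mostly extended the exact theory of~\cite{GRS09,GS10,BN10} or restricted the consumers. Fernandes, McIver, and Morgan~\cite{FMM21} prove universal optimality of the Laplace mechanism on an interval. Fernandes et al.~\cite{FMPD22} study metric privacy, extend the impossibility to many loss functions, and propose capacities as a weaker benchmark. ElSalamouny et al.~\cite{ECP14} find mechanisms that are optimal for a region of priors. Padakandla et al.~\cite{PKS18} obtain asymptotic optimality for histograms under multinomial priors. Schmutte and Yoder~\cite{SY22} extend the result for counts to monotone decision problems, and show that non-oblivious mechanisms can help for sums.

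Closest in spirit is the recent work of Zhang~\cite{Zha26}, who defines a different ``price of universality''. There the constraint graph is complete, $\eps$ is held fixed, the decision problems are arbitrary, and one measures the fraction of the value of information that is lost. We are not aware of an earlier result that gives every consumer her full optimal utility for a general query, or that ties universal optimality to metric embeddings.

Several of our tools have precedents. Building estimators from robust pairwise tests goes back to Le~Cam~\cite{LeC73} and Birg\'e~\cite{Bir83}. Our version has to lose nothing in probability, and it is modeled on the second moment bound for a union~\cite{CE52}. Claim~\ref{clm:packing} adapts Frank's greedy algorithm for chordal graphs~\cite{Fra76}. The simplex mechanism is a $K$-norm mechanism~\cite{HT10} with an asymmetric body, and it exploits the classical fact that overlapping translates of a simplex meet in a similar simplex~\cite{RS57}. The exponential race in Section~\ref{sec:lower} is the functional representation of Li and El~Gamal~\cite{LE18}, which Liu et al.~\cite{LCOL24} adapted to compress private mechanisms. For sums we use a digit decomposition, as in the tree mechanism~\cite{DNPR10}, and the Hilbert kernel, as in the lower bound for triangular truncation~\cite{KP70}.

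\section{Preliminaries}

\subsection{Differential Privacy and the Constraint Graph}

Let $f:\D^n\to V$ be a query onto a finite set $V$ of $N\ge2$ results. Databases are \emph{neighbors} if they differ in one record. The constraint graph $G_f$~\cite{BN10} has vertex set $V$, and joins distinct results $f(D),f(D')$ whenever $D,D'$ are neighbors. It is connected. We write $d$ (or $d_f$) for its shortest-path distance, and $B(x,t)=\{r\in V:d(x,r)\le t\}$.

All mechanisms in this paper are \emph{oblivious}: a mechanism is a family $U=(U_x)_{x\in V}$ of distributions on a common measurable space, and on database $D$ it outputs a sample of $U_{f(D)}$.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
$U$ is \emph{$\eps$-differentially private}, or \emph{$\eps$-private} for short, if $U_x(S)\le e^{\eps d(x,y)}U_y(S)$ for all $x,y\in V$ and all events $S$.
\end{definition}

The parameter $\alpha$ of~\cite{GRS09,BN10} equals $e^{-\eps}$. When independent mechanisms are released together, their parameters $\eps$ add. We write $\TV$ for total variation distance and $\Lap(\sigma)$ for noise with density $e^{-|t|/\sigma}/(2\sigma)$.

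\subsection{Utility Models}

A \emph{remapping} $T$ is a randomized map from the outputs of $U$ to $V$, and $TU$ is the resulting mechanism. A \emph{monotone loss} charges $\ell_x(d(x,r))$ for answering $r$ when the truth is $x$, where each $\ell_x:[0,\infty)\to[0,\infty)$ is non-decreasing. The \emph{binary loss} charges $1$ if $r\neq x$ and $0$ otherwise. A \emph{Bayesian} consumer averages her expected loss over a prior on $x$. A \emph{risk-averse} consumer takes its maximum over a set of values of $x$. A consumer's \emph{$\eps$-optimum} is her least loss among $\eps$-private mechanisms with range $V$.

\subsection{Universal Mechanisms and Their Price}

\begin{definition}
$U$ is \emph{$\eps$-universal} if every Bayesian consumer with the binary loss has a remapping $T$ for which her loss under $TU$ is at most her $\eps$-optimum. It is \emph{$\eps$-universal with stretch $s\ge1$} if this holds for every Bayesian consumer with a monotone loss, when $TU$ is charged $\ell_x(d(x,r)/s)$.

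The \emph{price} $\kappa(f,\eps)$ is the infimum of $\theta/\eps$ over $\theta$-private $\eps$-universal mechanisms, and $\kappa(f)=\sup_{\eps>0}\kappa(f,\eps)$. Requiring universality with stretch $s$ defines $\kappa_s(f,\eps)$ and $\kappa_s(f)$.
\end{definition}

The binary loss is unchanged by stretching, so $\kappa\le\kappa_s$ for every $s$. The definition has an equivalent form that mentions no consumers.

\begin{lemma}\label{lem:minimax}
$U$ is $\eps$-universal with stretch $s$ if and only if for every $\eps$-private $M$ with range $V$ there is a remapping $T$ such that
\begin{equation}\label{eq:dominate}
(TU)_x\big(B(x,st)\big)\ \ge\ M_x\big(B(x,t)\big)\qquad\text{for all }x\in V,\ t\in\{0,\dots,N\}.
\end{equation}
It is $\eps$-universal if and only if the same holds for $t=0$ alone.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:dominate} says that at every $x$ the error of $TU$, divided by $s$, is stochastically dominated by the error of $M$. This gives sufficiency.

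Conversely, the set of matrices $TU$ is convex, and it is compact because the remappings form a weak-$*$ compact subset of $L_\infty(\sum_xU_x)^V$. If no member satisfies~\eqref{eq:dominate}, a separating hyperplane gives weights $v_{x,t}\ge0$ such that every $T$ violates the $v$-weighted sum of these inequalities. Then the consumer with uniform prior and loss $\ell_x(u)=\sum_tv_{x,t}1[u>t]$ strictly prefers $M$ to every $TU$. For $t=0$ alone, take the binary loss and a prior proportional to $v_{x,0}$.
\end{proof}

The same proof applies when errors are measured by $|x-r|$ on a set of integers. By~\eqref{eq:dominate}, our positive results hold for risk-averse consumers too. In this language the theorem of Ghosh et al.\ reads as follows.

\begin{theorem}[\cite{GRS09}]\label{thm:grs}
For a count query, the geometric mechanism, which adds integer noise $j$ with probability proportional to $e^{-\eps|j|}$, is $\eps$-private and $\eps$-universal with stretch $1$.
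\end{theorem}

\subsection{Dominated $\ell_1$ Embeddings}

A function $\phi:V\to\RR$ is \emph{$1$-Lipschitz} if $|\phi(x)-\phi(y)|\le d(x,y)$ for all $x,y$.

\begin{definition}
For $R\in(0,\infty]$, let $\lambda_R(G_f)$ be the least $\lambda$ for which some distribution over $1$-Lipschitz functions satisfies $\E|\phi(x)-\phi(y)|\ge\min(d(x,y),R)/\lambda$ for all $x,y$. Let $\lambda(G_f)=\lambda_\infty(G_f)$.
\end{definition}

By compactness and Carath\'eodory's theorem, the minimum is attained by a finitely supported distribution. The parameter $\lambda_R$ is non-decreasing in $R$, and equals $\lambda$ once $R$ reaches the diameter. The parameter $\lambda$ was studied in~\cite{MR01}, and is also the Lipschitz $1$-summing norm of the identity~\cite{FJ09}. We use two known embeddings.

\begin{theorem}\label{thm:embeddings}
Let $(V,d)$ be a metric space with $N$ points.
\begin{enumerate}
\item {\rm(Bourgain~\cite{Bou85}; see~\cite{MR01}.)} Some distribution over $1$-Lipschitz functions satisfies $\E|\phi(x)-\phi(y)|\ge d(x,y)/O(\log N)$ for all $x,y$.
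\item {\rm(Matou\v{s}ek~\cite{Mat96}.)} For every integer $q\ge2$ there are $O(qN^{1/q}\log N)$ functions $\psi_j$, each $1$-Lipschitz, with $\max_j|\psi_j(x)-\psi_j(y)|\ge d(x,y)/(2q-1)$ for all $x,y$.
\end{enumerate}
\end{theorem}

\section{A Reduction of Universal Optimality to Pairs of Results}

A \emph{system of tests} assigns to each ordered pair of distinct results a function $\tau_{ab}$ from the outputs of $U$ to $[0,1]$, with $\tau_{ab}+\tau_{ba}=1$. We read $\tau_{ab}(z)$ as the probability that $a$ loses to $b$ on output $z$.

\begin{definition}
$U$ is \emph{$\eta$-separating} if it has a system of tests with $\E_{U_a}\tau_{ab}\le\frac12e^{-\eta d(a,b)}$ for all $a\ne b$. It is \emph{$(\eta,\gamma)$-separating} if it has a system of tests with
\[
\E_{U_x}\tau_{ab}\le\tfrac12e^{-\eta d(a,b)+\gamma d(x,a)}\qquad\text{whenever }\gamma d(x,a)\le\eta d(a,b).
\]
\end{definition}

An $\eta$-separating mechanism that is $\theta$-private is automatically $(\eta,\theta)$-separating.

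\begin{theorem}\label{thm:pairs}
For every query, every mechanism $U$ and every $\eps>0$:
\begin{enumerate}
\item If $U$ is $\eps$-universal, then it is $\eps/2$-separating.
\item If $U$ is $\eps$-separating, then it is $\eps$-universal.
\item If $U$ is $(2\eps,\gamma)$-separating, then it is $\eps$-universal with stretch $4+\gamma/\eps$.
\end{enumerate}
\end{theorem}

We begin with a covering claim. Fix $s\ge2$ and a finite family of pairs $(x_i,t_i)$ of centers and radii. Call $i,j$ \emph{far} if $d(x_i,x_j)>s\max(t_i,t_j)$, and \emph{near} otherwise.

\begin{claim}\label{clm:packing}
Let $h_i$ be real numbers with $\sum_{i\in S}h_i\le1$ for every set $S$ of pairwise far indices. Then there is a distribution $q$ on $V$, depending continuously on $h$, with $q(B(x_i,st_i))\ge h_i$ for all $i$.
\end{claim}

\begin{proof}
Order the indices by non-decreasing radius. In this order, place at $x_i$ the mass
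\[
w_i=\max\Big(0,\ h_i-\sum_{j<i,\ j\text{ near }i}w_j\Big).
\]
If $j<i$ is near $i$ then $x_j\in B(x_i,st_i)$, so this ball receives mass at least $h_i$.

To bound the total mass, scan the indices with $w_i>0$ in reverse order, and add an index to $S$ if it is far from all those already in $S$. Every $j$ with $w_j>0$ is then in $S$ or near some $i\in S$ with $i>j$. Hence
\[
\sum_jw_j\le\sum_{i\in S}\Big(w_i+\sum_{j<i,\ j\text{ near }i}w_j\Big)=\sum_{i\in S}h_i\le1.
\]
Place the remaining mass at a fixed vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
For part~1, fix an unordered pair $a,b$. Let $M^{ab}$ be the $\eps$-private mechanism that outputs $a$ if $d(a,x)+\Lap(1/\eps)<d(a,b)/2$, and $b$ otherwise. On each of the inputs $a,b$ it errs with probability $\frac12e^{-\eps d(a,b)/2}$. Lemma~\ref{lem:minimax} gives a remapping $T$ that does as well on both. Take $\tau_{ba}(z)=\Pr[T(z)=a]$ and $\tau_{ab}=1-\tau_{ba}$.

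We prove parts~2 and~3 together. For part~2 let $(x_i,t_i)$ range over $V\times\{0\}$ and let $s=2$. For part~3 let it range over $V\times\{0,\dots,N\}$ and let $s=4+\gamma/\eps$. Write $B_i=B(x_i,t_i)$. If $i,j$ are far, then $B_i$ and $B_j$ are disjoint, and
\begin{equation}\label{eq:far}
\E_{U_{x_i}}\tau_{ab}\le\tfrac12e^{-\eps d(x_i,x_j)}\qquad\text{for all }a\in B_i,\ b\in B_j.
\end{equation}
In part~2 this is the hypothesis. In part~3, with $L=d(x_i,x_j)$, it follows from
\[
2\eps d(a,b)-\gamma d(x_i,a)\ge2\eps(L-2L/s)-\gamma L/s=\eps L.
\]

Let $M$ be $\eps$-private with range $V$, and put $m_i=M_{x_i}(B_i)$. For $b\notin B_i$, let $\overline M_i(b)$ be the maximum of $M_{x_j}(b)$ over all $j$ far from $i$ with $b\in B_j$, or $0$ if there is no such $j$. For each output $z$ of $U$ define
\[
h_i(z)=2m_i-m_i^2-2\sum_{a\in B_i}\sum_{b\notin B_i}M_{x_i}(a)\,\overline M_i(b)\,\tau_{ab}(z).
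\]

\paragraph{The demands $h_i(z)$ can be met.}
Let $S$ be pairwise far. Its balls are disjoint, so for $i\in S$ the double sum is at least $\sum_{j\in S\setminus\{i\}}c_{ij}$, where
\[
c_{ij}=\sum_{a\in B_i}\sum_{b\in B_j}M_{x_i}(a)M_{x_j}(b)\tau_{ab}(z).
\]
Since $\tau_{ab}+\tau_{ba}=1$, we have $c_{ij}+c_{ji}=m_im_j$. Therefore
\[
\sum_{i\in S}h_i(z)\le2\sum_{i\in S}m_i-\Big(\sum_{i\in S}m_i\Big)^2\le1.
\]
Let $T(z)$ be drawn from the distribution that Claim~\ref{clm:packing} provides for $h(z)$.

\paragraph{On average the demands match $M$.}
Let $a\in B_i$, and let $j$ attain the maximum defining $\overline M_i(b)$. Privacy of $M$ gives $\overline M_i(b)\le e^{\eps d(x_i,x_j)}M_{x_i}(b)$. With~\eqref{eq:far} we get $\overline M_i(b)\,\E_{U_{x_i}}\tau_{ab}\le\frac12M_{x_i}(b)$, which also holds if there is no such $j$. Hence
\[
(TU)_{x_i}\big(B(x_i,st_i)\big)\ge\E_{U_{x_i}}h_i\ge2m_i-m_i^2-m_i(1-m_i)=m_i.
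\]
This is~\eqref{eq:dominate}.
\end{proof}

A Bayesian consumer need not construct this remapping. Her usual posterior-optimal decision is at least as good.

\section{Universal Mechanisms for Generalizations of Count Queries}

\subsection{Sum Queries}

Let $\D=\{0,\dots,m\}$ with $m\ge2$, and let $f$ be the sum. Then $V=\{0,\dots,mn\}$ and $d(x,y)=\lceil|x-y|/m\rceil$. Here it is natural to allow every \emph{numerical} loss $\ell_x(|x-r|)$ with $\ell_x$ non-decreasing. This class contains the losses that are monotone in $d$.

\begin{theorem}\label{thm:sum}
Let $0<\eps\le1$. There is an $O(\eps\log m)$-private mechanism from which every consumer with a numerical loss obtains, by remapping, a loss no greater than her $\eps$-optimum. Every $\theta$-private mechanism with this property has $\theta=\Omega(\eps\log m)$. The constants are absolute.
\end{theorem}

\subsubsection{The Mechanism}

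We first build a release that can be compared with any threshold.

\begin{claim}\label{clm:comparator}
There is an $O(\eps\log m)$-private mechanism from whose output one can, for any $y\in\{\frac12,\frac32,\dots,mn-\frac12\}$, guess $\sign(x-y)$ correctly with probability at least $\frac12(1+\eps/8)$, for every $x\in V$.
\end{claim}

\begin{proof}
Let $L=\lceil\log_2(4m)\rceil$, $J=\min(L,\lfloor1/\eps\rfloor)$, $A=2^{\lceil L/J\rceil}$ and $p=J\eps/2\le\frac12$. For an integer $X\ge0$, let $X_j$ be its $j$th digit in base $A$, and let $X_{>j}=\lfloor X/A^{j+1}\rfloor$.

The mechanism publishes a uniform shift $\zeta\in\{0,\dots,A^J-1\}$, a uniform position $j\in\{0,\dots,J-1\}$, and independent uniform signs $\sigma(0),\sigma(1),\dots$ (finitely many are needed). Put $X=2x+\zeta$. It also publishes a pair $(g,v)$, which equals $(\sigma(X_{>j}),X_j)$ with probability $p$, and is otherwise uniform in $\{\pm1\}\times\{0,\dots,A-1\}$. Finally, it publishes $x+\Lap(m/\eps)$.

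The last item is $\eps$-private, and the pair is $\ln(1+4Ap)$-private. If $J=L$, then $A=2$ and $\ln(1+4Ap)\le4\eps L$. Otherwise $\eps L>1$ and $J\ge1/(2\eps)$, so $\ln(1+4Ap)\le\log_2A+2\le2\eps L+3\le5\eps L$.

The \emph{bias} of a guess is the expectation of its product with $\sign(x-y)$. Given $y$, put $Y=2y+\zeta\ne X$. The first guess is a random sign with mean $g\,\sigma(Y_{>j})\sign(v-Y_j)$. A uniform pair contributes zero to this mean. The true pair contributes, on average over $\sigma$, the value $1[X_{>j}=Y_{>j}]\sign(X_j-Y_j)$. This equals $\sign(x-y)$ if $j$ is the highest position at which $X$ and $Y$ differ, and $0$ otherwise. So the bias is non-negative. If $|x-y|\le m$, the highest such position is below $J$ with probability at least $1-2m/A^J\ge\frac12$, and the bias is at least $p/(2J)=\eps/4$.

The second guess compares $x+\Lap(m/\eps)$ with $y$. Its bias is $1-e^{-\eps|x-y|/m}\ge0$, which is at least $\eps/2$ if $|x-y|>m$. Choosing between the guesses by a fair coin gives bias at least $\eps/8$.
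\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sum}]
The mechanism releases a constant number of independent copies of two mechanisms: that of Claim~\ref{clm:comparator}, and the geometric mechanism with parameter $5\eps/m$, which is $5\eps$-private for the sum. Given an $\eps$-private $M$ with range $V$, we construct a remapping that hits every interval $I=\{r:|r-x|\le t\}$ with probability at least $M_x(I)$ when the truth is $x$.

Let $\widetilde M_x=\frac1m\sum_{j=0}^{m-1}M_{x+j}$, where indices above $mn$ are replaced by $mn$. Both $\widetilde M_x$ and $\widetilde M_{x+1}$ lie between $e^{-\eps}M_x$ and $e^{\eps}M_x$. Since $e^\eps(e^\eps-1)\le5\eps$,
\[
|\widetilde M_{x+1}(r)-\widetilde M_x(r)|=\frac{|M_{x+m}(r)-M_x(r)|}{m}\le\frac{5\eps}{m}\min\big(\widetilde M_x(r),\widetilde M_{x+1}(r)\big).
\]
So $\widetilde M$ is $5\eps/m$-private for a count of $mn$ records. By Theorem~\ref{thm:grs} and Lemma~\ref{lem:minimax}, the geometric mechanism can be remapped to a mechanism $Q$ with $Q_x(I)\ge\widetilde M_x(I)$ for all $x,t$. Call $q/(1-q)$ the \emph{odds} of a probability $q$. The odds of $Q_x(I)$ are at least $e^{-2\eps}$ times those of $M_x(I)$.

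We recover this factor by a knockout tournament. Take two independent answers $a,b$, each lying in $I$ with probability $q$. If they differ, use a fresh copy of Claim~\ref{clm:comparator} with $y=\lfloor(a+b)/2\rfloor+\frac12$, and keep the answer on the guessed side of $y$. If exactly one answer lies in $I$, it is strictly closer to $x$, and so it is on the same side of $y$ as $x$. With $\delta=\eps/8$, the winner therefore lies in $I$ with probability at least $q^2+q(1-q)(1+\delta)$. The odds are multiplied by at least
\[
\frac{1+\delta(1-q)}{1-\delta q}\ge1+\delta.
\]
The rule depends on neither $x$ nor $t$. As $(1+\eps/8)^{17}\ge(9/8)^{17\eps}\ge e^{2\eps}$, a tournament of $17$ rounds among independent samples of $Q$ suffices. (We have not tried to optimize the constant.)
\end{proof}

\subsubsection{The Lower Bound}

For $v\in\RR^{\{0,\dots,m\}}$ and $y\in\{\frac12,\dots,m-\frac12\}$, let $Hv(y)=\sum_xv_x/(x-y)$. Let $\|\cdot\|_q$ denote the $L_q$ norm with respect to the uniform probability measure on the relevant index set. We use M.~Riesz's inequality for the discrete Hilbert transform~\cite{Rie28}: for an absolute constant $C$,
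\begin{equation}\label{eq:riesz}
\|Hv\|_q\le\frac{C}{q-1}\|v\|_q\qquad(1<q\le2).
\end{equation}
(See~\cite{BK19} for the sharp dependence on $q$ for the kernel $1/k$, which differs from ours by a summable sequence.)

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sum}]
Let $U$ be a $\theta$-private mechanism with the stated property. Let $u(z)=(u_0(z),\dots,u_m(z))$ be the densities of $U_0,\dots,U_m$ with respect to a common measure. These results are pairwise adjacent, so the densities are within a factor $e^\theta$ of each other.

Fix $y$. Let $M$ output one of $y\pm\frac12$, choosing the one on the side of $x$ with probability $e^\eps/(1+e^\eps)$. The interval $\{r:|r-x|<|x-y|\}$ contains that answer and lies entirely on the side of $x$. By Lemma~\ref{lem:minimax} for numerical losses, some remapping $T$ hits each of these intervals at least as often as $M$. Thus $\psi(z)=\E\sign(T(z)-y)\in[-1,1]$ satisfies
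\[
\sign(x-y)\int\psi u_x\ge\tanh(\eps/2)\ge\eps/3\qquad(x=0,\dots,m).
\]
Let $o=0$ if $H\one(y)\ge0$ and $o=m$ otherwise, so that $H\one(y)\int\psi u_o\le0$. Then
\[
\int|H(u-u_o\one)(y)|\ \ge\ \int\psi\cdot H(u-u_o\one)(y)\ \ge\ \frac\eps3\sum_{x=0}^m\frac1{|x-y|}\ \ge\ \frac\eps3\ln m.
\]
Averaging over $y$ and applying~\eqref{eq:riesz} gives
\[
\frac\eps3\ln m\le\frac{C}{q-1}\sum_{o\in\{0,m\}}\int\|u-u_o\one\|_q .
\]
If $\theta\le1$, take $q=2$. Since $|u_x-u_o|\le2\theta u_o$, the right side is at most $4C\theta$. If $\theta>1$, take $q=1+1/\theta$. Since $u_x\le e^\theta\|u\|_1$, we have $\|u\|_q^q\le e\|u\|_1^q$. Then $\|u-u_o\one\|_q\le e\|u\|_1+u_o$, and the right side is at most $8C\theta$.
\end{proof}

\subsection{Histogram Queries}

For a histogram with $k\ge2$ bins, $V$ consists of the non-negative integer vectors of length $k$ with sum $n$, and $d(x,y)=\frac12\|x-y\|_1$. Here $\|\cdot\|_1$ is the usual sum of absolute values.

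\begin{theorem}\label{thm:histogram}
Histogram queries satisfy $\kappa_8(f)\le4\sqrt{6\min(k,2n)}$.
\end{theorem}

\begin{proof}
Let $h=\min(k,2n)$ and $\beta=2\eps\sqrt{6h}$. Add independent $\Lap(1/\beta)$ noise to each bin, which is $2\beta$-private. On output $z$, let $a$ beat $b$ if $\langle\sigma,z-\frac{a+b}2\rangle>0$, where $\sigma=\sign(a-b)$ coordinatewise, and split ties evenly. When the truth is $x$, this statistic has mean at least $d(a,b)-2d(x,a)$.

Its noise $W$ is a sum of at most $h$ Laplace variables. So $W$ is symmetric and log-concave, with variance at most $2h/\beta^2=1/(12\eps^2)$. A density bounded by $c$ has variance at least $1/(12c^2)$, so the density of $W$ at $0$ is at least $\eps$. The function $\ln\Pr[W\ge t]$ is concave, and lies below its tangent at $0$. Hence $\Pr[W\ge t]\le\frac12e^{-2\eps t}$ for $t\ge0$. The mechanism is thus $(2\eps,4\eps)$-separating, and Theorem~\ref{thm:pairs} applies.
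\end{proof}

\subsection{Bundles of Queries}

In a bundle of $k$ counts, $\D=\{0,1\}^k$ and $f$ is the coordinatewise sum. Then $V=\{0,\dots,n\}^k$ and $d(x,y)=\|x-y\|_\infty$.

\begin{claim}\label{clm:coordinates}
Let $f$ be any query, and let $\psi_1,\dots,\psi_K$ be $1$-Lipschitz functions with $\max_j|\psi_j(a)-\psi_j(b)|\ge d(a,b)/C$ for all $a,b$. Then $\kappa_{4C+4}(f)\le4CK$. In particular, a bundle of $k$ counts has $\kappa_8(f)\le4k$.
\end{claim}

\begin{proof}
Release each $\psi_j(x)+\Lap(1/(4C\eps))$. Test $a$ against $b$ by comparing a coordinate on which they differ most with the midpoint of their values. At $x$ the margin in favor of $a$ is at least $d(a,b)/(2C)-d(x,a)$. So the mechanism is $(2\eps,4C\eps)$-separating, and Theorem~\ref{thm:pairs} applies.
\end{proof}

The reduction to pairs also gives the composition property requested in~\cite{BN10}. It applies to arbitrary queries and to arbitrary universal mechanisms for them.

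\begin{theorem}\label{thm:composition}
Let $F=(f_1,\dots,f_k)$, and let $c$ be the least constant such that $d_F(x,y)\le c\max_id_{f_i}(x_i,y_i)$ for all results $x,y$ of $F$. Suppose $U^i$ is $\theta_i$-private and $\eps$-universal for $f_i$. Then running all $U^i$ independently is $(\sum_i\theta_i)$-private and $\eps/(2c)$-universal for $F$. It is also $\eps/(4c)$-universal with stretch $4+4c\max_i\theta_i/\eps$.
\end{theorem}

\begin{proof}
Each $U^i$ is $\eps/2$-separating. Test $a$ against $b$ using an index $i$ that maximizes $d_{f_i}(a_i,b_i)$. Since $d_{f_i}(x_i,a_i)\le d_F(x,a)$, the joint mechanism is $(\eps/(2c),\max_i\theta_i)$-separating. Apply Theorem~\ref{thm:pairs}.
\end{proof}

For the bundle of counts above, $c=1$. Some dependence on $c$ is unavoidable. On a pair that attains $c$, the two errors of any test sum to at least $\exp(-\sum_i\theta_i\,d_F(a,b)/c)$. By Theorem~\ref{thm:pairs}, the joint mechanism is then not $\eps_0$-universal for any $\eps_0>2\sum_i\theta_i/c$.

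\section{A Characterization of the Price of Universal Optimality}

We now turn to an arbitrary query.

\paragraph{Outline of this Section.} The main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be a query with $N$ results, and write $\lambda=\lambda(G_f)$ and $\lambda_R=\lambda_R(G_f)$. Then
\[
\lambda\le\kappa(f)\le2\lambda,\qquad\text{and}\qquad\lambda\le\kappa_s(f)\le4\lambda\quad\text{for every }s\ge4\lambda+4.
\]
Moreover, $\liminf_{\eps\to0}\kappa(f,\eps)\ge\lambda$, and for every $\eps>0$,
\[
\tfrac12\lambda_{1/\eps}\le\kappa(f,\eps)\le2\lambda_{\ln(2N)/\eps}+8.
\]
\end{theorem}

The second result describes the most expensive queries.

\begin{theorem}\label{thm:worst}
Every query with $N$ results has $\kappa(f)\le\kappa_s(f)=O(\log N)$ for some $s=O(\log N)$. It also has $\kappa_{8q}(f)=O(q^2N^{1/q}\log N)$ for every integer $q\ge2$. Conversely, there is a constant $c>0$ such that, for infinitely many $N$, some query with $N$ results has $\kappa(f)\ge c\log N$ and
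\[
\kappa_s(f)\ge cN^{c/s}\log N\qquad\text{for all }s\ge1.
\]
\end{theorem}

Section~\ref{sec:simplex} turns an embedding into a mechanism, and Section~\ref{sec:lower} turns a mechanism into an embedding. Together they prove Theorem~\ref{thm:main}. Section~\ref{sec:examples} evaluates the price of specific queries, and Section~\ref{sec:expanders} proves Theorem~\ref{thm:worst}.

\subsection{The Simplex Mechanism}\label{sec:simplex}

Let $\phi$ be a random $1$-Lipschitz function that equals $\phi_k$ with probability $w_k>0$, for $k=1,\dots,K$. Multiplying by a random sign, we may assume that $\phi$ and $-\phi$ have the same distribution and that $K\ge2$. Then each vector $\Phi(x)=(\phi_k(x))_{k\le K}$ lies in the hyperplane
\[
\mathcal H=\Big\{z\in\RR^K:\sum_kw_kz_k=0\Big\}.
\]

\begin{definition}
The \emph{simplex mechanism} with parameter $\theta$ draws independent exponential variables $Y_k$ with rates $\theta w_k$, sets $Z=Y-(\sum_kw_kY_k)\one$, and outputs $\Phi(x)+Z$.
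\end{definition}

For a count query with $\phi(x)=\pm x$, this is the Laplace mechanism.

\begin{lemma}\label{lem:simplex}
The simplex mechanism is $\theta$-private, and it has a system of tests with
\[
\E_{U_a}\tau_{ab}=\tfrac12\exp\Big(-\tfrac\theta2\,\E|\phi(a)-\phi(b)|\Big)\qquad\text{for all }a\ne b.
\]
\end{lemma}

\begin{proof}
Write $y\in\RR^K$ as $z+t\one$, with $z\in\mathcal H$ and $t=\sum_kw_ky_k$. In these coordinates the density of $Y$ is proportional to $e^{-\theta t}$ on the region $t\ge-\min_kz_k$. Integrating over $t$ shows that $Z$ has density $p(z)=c\exp(\theta\min_kz_k)$ on $\mathcal H$, for a constant $c$. The output density is therefore
\[
u_x(z)=c\exp\Big(\theta\min_k\big(z_k-\phi_k(x)\big)\Big).
\]
A minimum of $1$-Lipschitz functions of $x$ is $1$-Lipschitz, which proves privacy.

Let $\tau_{ab}$ be $1$, $\frac12$ or $0$ according as $u_a<u_b$, $u_a=u_b$ or $u_a>u_b$. Put $\rho=\E|\phi(a)-\phi(b)|$ and $v_k=\max(\phi_k(a),\phi_k(b))-\rho/2$. Since $\E\phi(a)=\E\phi(b)=0$, we have $\E\max(\phi(a),\phi(b))=\rho/2$, and so $v\in\mathcal H$. The minimum of the two densities is thus a multiple of a third translate of $p$:
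\[
\min(u_a(z),u_b(z))=c\exp\Big(\theta\min_k(z_k-v_k-\rho/2)\Big)=e^{-\theta\rho/2}p(z-v).
\]
Wherever $\tau_{ab}>0$ we have $u_a=\min(u_a,u_b)$. Hence $\E_{U_a}\tau_{ab}=e^{-\theta\rho/2}\,\E\,\tau_{ab}(v+Z)$.

It remains to show that the last expectation is $\frac12$. The smallest coordinate $k^*$ of $Z$ is almost surely unique. It is also the smallest coordinate of $Y$, so $\Pr[k^*=k]=w_k$. Let $z=v+Z$, and consider the $2K$ numbers $z_k-\phi_k(a)$ and $z_k-\phi_k(b)$. Their minimum is attained only at the index $k^*$, by whichever of $a,b$ has the larger value of $\phi_{k^*}$, or by both in case of equality. So $\tau_{ab}(z)$ is $1$, $\frac12$ or $0$ according as $\phi_{k^*}(a)-\phi_{k^*}(b)$ is positive, zero or negative. As $\phi_{k^*}$ is distributed like the symmetric function $\phi$, the expectation is $\frac12$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
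Take $\phi$ attaining $\lambda$. With $\theta=2\lambda\eps$ the simplex mechanism is $\eps$-separating, and hence $\eps$-universal by Theorem~\ref{thm:pairs}. With $\theta=4\lambda\eps$ it is $(2\eps,4\lambda\eps)$-separating, and hence $\eps$-universal with stretch $4\lambda+4$.

Now let $R=\ln(2N)/\eps$, and take $\phi$ attaining $\lambda_R$ and $\theta=2\lambda_R\eps$. This gives tests with error at most $\frac12e^{-\eps d(a,b)}$ when $d(a,b)\le R$. Release also a result $r$ drawn with probability proportional to $e^{-4\eps d(x,r)}$, which is $8\eps$-private~\cite{MT07}. When $d(a,b)>R$, let the candidate closer to $r$ win. If the truth is $a$, an error requires $d(a,r)\ge d(a,b)/2$. This has probability at most $Ne^{-2\eps d(a,b)}\le\frac12e^{-\eps d(a,b)}$. So the joint release is $\eps$-separating.
\end{proof}

\subsection{From a Universal Mechanism to an Embedding}\label{sec:lower}

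\begin{lemma}\label{lem:race}
If $U$ is $\theta$-private with $\theta>0$, then there is a random $1$-Lipschitz function $\phi$ with
\[
\E|\phi(a)-\phi(b)|=\frac2\theta\ln\big(1+\TV(U_a,U_b)\big)\qquad\text{for all }a,b.
\]
\end{lemma}

\begin{proof}
For each pair $a,b$ choose an event attaining $\TV(U_a,U_b)$, and replace the output by its cell in the finite partition that these events generate. This preserves privacy and all the distances $\TV(U_a,U_b)$. By privacy, a cell that is null for one input is null for all. So we may assume that the range is finite and that all $U_x(z)$ are positive.

Let $E_z$ be independent exponential variables of rate $1$, and define
\[
\xi_x=\min_z\frac{E_z}{U_x(z)},\qquad\phi(x)=\frac1\theta\ln\xi_x.
\]
Privacy makes $\phi$ a $1$-Lipschitz function. Each $\xi_x$ is exponential with rate $\sum_zU_x(z)=1$. Likewise $\min(\xi_a,\xi_b)$ is exponential with rate $\sum_z\max(U_a(z),U_b(z))=1+\TV(U_a,U_b)$. Multiplying the rate of an exponential variable by $r$ lowers the mean of its logarithm by $\ln r$. Now take expectations in
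\[
|\ln\xi_a-\ln\xi_b|=\ln\xi_a+\ln\xi_b-2\ln\min(\xi_a,\xi_b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $U$ be $\theta$-private and $\eps$-universal. By Theorem~\ref{thm:pairs}, $\TV(U_a,U_b)\ge1-e^{-\eps d(a,b)/2}$, and in particular $\theta>0$. The function $g(t)=2\ln(2-e^{-t/2})$ is increasing and concave, with $g(0)=0$, $g'(0)=1$ and $g(1)>\frac12$. For every finite $R>0$, the function of Lemma~\ref{lem:race} therefore satisfies
\[
\E|\phi(a)-\phi(b)|\ge\frac{g(\eps d(a,b))}{\theta}\ge\frac{g(\eps R)}{\theta R}\min(d(a,b),R).
\]
It follows that
\[
\kappa(f,\eps)\ge\frac{g(\eps R)}{\eps R}\,\lambda_R.
\]
Taking $R=1/\eps$ gives $\kappa(f,\eps)\ge\frac12\lambda_{1/\eps}$. Taking $R=N$ and letting $\eps\to0$ gives $\liminf_{\eps\to0}\kappa(f,\eps)\ge\lambda$. Hence $\kappa_s(f)\ge\kappa(f)\ge\lambda$.
\end{proof}

\subsection{The Price of Sums, Histograms and Bundles}\label{sec:examples}

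\begin{corollary}
\begin{enumerate}
\item Sum queries have $\kappa(f)\le6$.
\item Histograms with $k$ bins have $\kappa(f,\eps)\ge\frac12\sqrt j$ for all $\eps\le1/j$, where $j=\min(\lfloor k/2\rfloor,n)$.
\item Bundles of $k$ counts have $\kappa(f)\le4j$, and $\kappa(f,\eps)\ge j/4$ for all $\eps\le1/j$, where $j=\min(k,n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\phi^{\rm bit}$ assign an independent uniform bit to each vertex. It is $1$-Lipschitz on any graph, and $\E|\phi^{\rm bit}(x)-\phi^{\rm bit}(y)|=\frac12$ for $x\ne y$.

For sums, take $\phi(x)=x/m$ with probability $\frac13$, and $\phi^{\rm bit}$ otherwise. For $x\neq y$ the expected difference is $\frac13(|x-y|/m+1)\ge\frac13d(x,y)$. So $\lambda\le3$.

For histograms, let record $i\le j$ choose between bins $2i-1$ and $2i$, and fix the other records. This embeds the cube $\{0,1\}^j$ isometrically in $G_f$. Enflo's inequality~\cite{Enf69} states that, for a real function $\phi$ on the cube and a uniform vertex $u$ with antipode $\bar u$,
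\[
\E_u(\phi(u)-\phi(\bar u))^2\le\sum_{i=1}^j\E_u(\phi(u)-\phi(u\oplus e_i))^2.
\]
So every $1$-Lipschitz $\phi$ has $\E_u|\phi(u)-\phi(\bar u)|\le\sqrt j$, while $d(u,\bar u)=j$. Hence $\lambda_j\ge\sqrt j$.

For bundles, a random coordinate gives $\lambda\le k$, and $\phi^{\rm bit}$ gives $\lambda\le2n$. For the lower bound, extend a $1$-Lipschitz $\phi$ to a function on $[0,j]^k$ that is $1$-Lipschitz for $\|\cdot\|_\infty$. Then $\sum_i|\partial_i\phi|\le1$ almost everywhere. Choose a uniform point $X\in[0,j]^k$ and a uniform coordinate $i$, and obtain $X',X''$ by setting that coordinate to $0$ and to $j$. Then
\[
\E|\phi(X')-\phi(X'')|\le j\,\E|\partial_i\phi(X)|\le j/k\le1.
\]
Rounding $X'$ and $X''$ to the nearest lattice points changes each value by at most $\frac12$, and gives two results at distance $j$. Hence $\lambda_j\ge j/2$.

In each case apply Theorem~\ref{thm:main}.
\end{proof}

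With Theorems~\ref{thm:sum} and~\ref{thm:histogram} and Claim~\ref{clm:coordinates}, this establishes the table in the introduction. The function $\phi^{\rm bit}$ also shows that $\kappa(f)\le4$ when $G_f$ is complete. On the other hand, $x\mapsto\phi(x)$ embeds $G_f$ in $L_2$ with distortion at most $\lambda$. A complete binary tree of depth $h$ requires distortion $\Omega(\sqrt{\log h})$ in $L_2$~\cite{Bou86}, so its price is unbounded.

\subsection{The Most Expensive Queries}\label{sec:expanders}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The first upper bound combines Theorem~\ref{thm:main} with part~1 of Theorem~\ref{thm:embeddings}. The second combines Claim~\ref{clm:coordinates} with part~2.

Every connected graph is a constraint graph: given a walk $v_0,\dots,v_n$ that traverses all its edges, let $f$ map a binary database with $i$ ones to $v_i$. Let $G_f$ be a $3$-regular expander on $N\ge36$ vertices. Its lazy random walk $P$ has all non-trivial eigenvalues in $[0,\beta]$, for a constant $\beta<1$. Put $L=\frac12\log_2N$ and $t=\lfloor L/(4s)\rfloor$. A ball of radius $L$ has at most $3\sqrt N\le N/2$ vertices, so at least half of all ordered pairs $a,b$ have $d(a,b)>L$.

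Let $U$ be $\theta$-private and $\eps$-universal with stretch $s$, and define $W_a=\sum_xP^t(a,x)U_x$. Suppose $d(a,b)>L$, and consider the mechanism $M^{ab}$ from the proof of Theorem~\ref{thm:pairs}. On every $x\in B(a,t)$ it outputs $a$ with probability at least $1-\frac12e^{-\eps L/4}$, and likewise for $b$. By~\eqref{eq:dominate}, a single remapping of $U$ lands with at least this probability in $B(a,(s+1)t)$ when $x\in B(a,t)$, and in $B(b,(s+1)t)$ when $x\in B(b,t)$. These two balls are disjoint, so $\TV(W_a,W_b)\ge1-e^{-\eps L/4}$. For independent uniform $a,b$ we get
\begin{equation}\label{eq:explower}
2\,\E_{a,b}\TV(W_a,W_b)\ge1-e^{-\eps L/4}.
\end{equation}

Now fix an output $z$ and a vertex $x_0$, and let $u(x)$ be the density of $U_x$ at $z$. By privacy, $u$ changes by at most $\theta e^{\theta N}u(x_0)$ along an edge. The spectral gap gives $2(1-\beta)\Var(u)\le(\theta e^{\theta N}u(x_0))^2$, where the variance is over a uniform vertex. Hence
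\[
\E_{a,b}|P^tu(a)-P^tu(b)|\le\sqrt{2\Var(P^tu)}\le\beta^t\sqrt{2\Var(u)}\le\frac{\beta^t\theta e^{\theta N}}{\sqrt{1-\beta}}\,u(x_0).
\]
Integrating over $z$ and comparing with~\eqref{eq:explower} yields
\[
1-e^{-\eps L/4}\le\frac{\beta^t\theta e^{\theta N}}{\sqrt{1-\beta}}.
\]
For any $\kappa>\kappa_s(f)$ this holds with $\theta=\kappa\eps$ for every $\eps$. Letting $\eps\to0$ gives $\kappa_s(f)\ge\frac14\sqrt{1-\beta}\,L\beta^{-t}\ge cN^{c/s}\log N$. The same argument with $t=0$ uses only the binary loss, and gives $\kappa(f)\ge c\log N$.
\end{proof}

\end{document}
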